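# The Cost of Noise in Memorized Look-up Tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A softmax layer of dimension 2 can memorize any noiseless look-up table to arbitrary accuracy. We determine what happens when the stored answer only has probability at least $1-\varepsilon$. Take $M$ output tokens, $2\le d\le M-2$ and $0<\varepsilon\le1$. On the worst table, with any number of inputs, the KL-divergence of the best rank $d$ logits is within universal constant factors of
$$d\log(1+x)+x\log\Big(1+\frac1x\Big),\qquad x=\varepsilon\left(\Big(\frac{M}{d+1}\Big)^{\frac{2}{d-1}}-1\right).$$
We also find the leading constant when $\log(M/\varepsilon)\ll d\ll M$, and the best divergence for the label-smoothed identity table up to an additive $O(d)$. The lower bounds assume nothing about the size or precision of the weights.

## 1 Introduction

A Transformer produces its logits by applying a linear map to a residual stream of dimension $d$. However many layers and heads it has, it cannot fit a distribution better than the best logit matrix of rank $d$.

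Dana [1] uses this observation to study memorization, and singles out look-up tables. Without noise, the rank is no obstacle as soon as $d\ge2$. With noise, Theorem 3 of [1] bounds the divergence using nearly orthogonal Johnson–Lindenstrauss vectors. The bound requires $d>128\log(M+1)$. When every input has noise $\varepsilon\to0$, it is at least $(1-o(1))\,\varepsilon\log(1/\varepsilon)$, however large $d$ is.

How far can this bound be lowered? And how much of the unlimited memory of a small dimension survives a little noise?

We answer both questions.

- **The optimal rate.** Theorem 1 gives the worst-case divergence up to universal constants, for all $2\le d\le M-2$ and all noise levels. For $d\ge\log M$, the true coefficient of $\varepsilon\log(1/\varepsilon)$ has order $\frac1d\log\frac M{d+1}$.
- **A capacity formula.** On the label-smoothed identity table, the best rank $d$ map improves on uniform guessing by $\min\{\log M,\frac{d-1}2\log\frac1\varepsilon\}+O(d)$ nats (Theorem 2).
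- **A leading constant.** For $\log(M/\varepsilon)\ll d\ll M$, the worst-case divergence is $(1+o(1))\,\varepsilon\log(M/d)$ (Theorem 3).
- **A limit on fixed unembeddings.** If $M\ge2(d+1)$ and one unembedding must serve every table, as in [1], the coefficient of $\varepsilon\log(1/\varepsilon)$ is at least $\sqrt{2/(d+1)}$ (Proposition 1).

## 2 Related work

**Look-up tables:** The problem comes from Section 4.2 of [1]. The published version, by Dana, Pydi and Chevaleyre [2, Theorem 2], keeps the same bound and suggests that one-sided control of inner products could improve it. We know of no better bound, and no earlier lower bound, for this problem.

**Softmax bottleneck:** Yang et al. [3] identified the rank constraint. Godey and Artzi [4] show that dimension 2 suffices to match the probability of the top token, and Basri and Jacobs [5] treat several top tokens. Zucchet, Lee and Linderman [6] represent uniform distributions on $k$ tokens in dimension $2k$. These results do not price a tail spread over the whole vocabulary, which is where our divergence comes from.

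**Neural collapse:** Jiang et al. [7] study many classes in small dimension, with noiseless labels and normalized weights. Guo et al. [8] analyze label smoothing when the dimension is at least the number of classes.

**Partition models:** Rauh [9] studies exponential families that are close to every distribution, with partition models as the main examples. There the family is fixed before the target, while our lower bounds let it depend on the table. Our construction refines a partition model by placing a small code in each block, in the spirit of class-based softmax [10].

**Convex geometry:** Our bounds in small dimension rest on the polytope approximation theorem of Naszódi, Nazarov and Ryabogin [11]. Lemma 4 adapts the use of cap volumes in coarse approximation [12]. Huang and Rudelson [13] show that coarse approximation is quadratically worse for centered bodies than for symmetric ones, which parallels our gap between $1/d$ and $1/\sqrt d$. Our projector arguments are related to rank bounds for perturbed identity matrices [14].

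## 3 Noisy look-up tables

### 3.1 Formalism

A *table* $\pi$ consists of a prior on inputs $t\in[N]$ and of distributions $\pi_t$ on $[M]$. A map of rank at most $d$ is written $f(t)=W_Uw_E(t)$, where $W_U\in\mathbb R^{M\times d}$ and $w_E(t)\in\mathbb R^d$. We set
$$d_{KL}(\pi,f)=\mathbb E_t\,\mathrm{KL}\big(\pi_t\,\|\,\mathrm{softmax}f(t)\big),\qquad D_d(\pi)=\inf_f d_{KL}(\pi,f).$$

Given answers $g:[N]\to[M]$, the *noise* at input $t$ is $\varepsilon_t=1-\pi_t(g(t))$. The object of this paper is
$$R(M,d,\varepsilon)=\sup\{D_d(\pi):\ \varepsilon_t\le\varepsilon\text{ for all }t\},$$
where the supremum is over $N$, $\pi$ and $g$. The main example is the *smoothed identity* $\pi^\varepsilon$. It has $N=M$, a uniform prior, and
$$\pi^\varepsilon_g(j)=(1-\varepsilon)\mathbb 1_{j=g}+\varepsilon/M .$$

Inputs may stand for whole token sequences. A lower bound on $D_d(\pi)$ therefore applies to every Transformer of embedding dimension $d$ without output bias. A bias counts as one more dimension. When inputs are single tokens, the upper bounds need only an embedding and an unembedding.

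**Notations:** Throughout, $2\le d\le M-2$ and $0<\varepsilon\le1$. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants. We write
$$\tau=\log\frac M{d+1},\qquad \kappa=e^{2\tau/(d-1)}-1,\qquad L=\log\frac M\varepsilon,$$
$$\psi(x)=x\log(1+1/x),\qquad\Phi_k(x)=k\log(1+x)+\psi(x),$$
with $\psi(0)=0$.

### 3.2 The optimal rate

**Theorem 1.** *For all $2\le d\le M-2$ and $0<\varepsilon\le1$,*
$$c\,\Phi_d(\kappa\varepsilon)\le R(M,d,\varepsilon)\le C\,\Phi_d(\kappa\varepsilon).$$
*Moreover, for every table and every choice of answers, $D_d(\pi)\le C\,\mathbb E_t\,\Phi_d(\kappa\varepsilon_t)$.*

The formula simplifies once the dimension is logarithmic in the vocabulary.

**Corollary 1.** *If in addition $d\ge\log M$, then*
$$R(M,d,\varepsilon)\asymp\varepsilon\,\log\Big(\frac M{d+1}\Big)\Big(1+\frac{\log(1/\varepsilon)}d\Big).$$

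**Remarks:** As $\varepsilon\to0$, the rate $\varepsilon\log(1/\varepsilon)$ of [1] can be divided by a factor of order $d/\tau$, and by no more.

For fixed $d$ and growing $M$, Theorem 1 says that $R\to0$ if and only if $\varepsilon M^{2/(d-1)}\to0$. In dimension 2, noise of order $M^{-2}$ already prevents accurate memorization.

## 4 Best mappings of rank d

### 4.1 Constructions

The first construction places the tokens on a paraboloid, so that logits are negative squared distances to the answer. We denote the cross-entropy by $\mathrm{CE}(p,q)=-\sum_jp(j)\log q(j)$. It is an upper bound on $\mathrm{KL}(p\|q)$.

**Lemma 1.** *For all integers $m,h\ge1$, there is $W\in\mathbb R^{m\times(h+1)}$ with the following property. For every distribution $p$ on $[m]$ and every $g\in[m]$, with $y=(1-p(g))\,m^{2/h}$,*
$$\inf_x\mathrm{CE}\big(p,\mathrm{softmax}(Wx)\big)\le\min\Big\{C\,\Phi_h(y),\ \frac h2\log\max(y,1)+21h\Big\}.$$

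In large dimension we split the vocabulary at random into blocks, and give each block its own coordinates. The total probability of each block can then be matched exactly. Sharp predictions are needed only in the block of the answer, which receives a small share of the noise.

**Lemma 2.** *Suppose $[M]$ is partitioned into $B_1$ singletons and $B_2$ larger blocks of size at most $m\le M$, with $B_1+(h+2)B_2\le d+1$ for an integer $h\ge1$. Let $\beta$ be the fraction of tokens in the larger blocks. Then every table satisfies*
$$D_d(\pi)\le\mathbb E_t\Big[\beta\varepsilon_t\log m+C\,\Phi_h\Big(\frac{\beta\varepsilon_t\,m^{1+2/h}}M\Big)\Big].$$

The unembedding in Lemma 2 depends on the table only through a permutation of its rows, and a random permutation works in expectation. Some freedom of this kind is necessary.

**Proposition 1.** *Let $M\ge2(d+1)$ and fix any $W_U\in\mathbb R^{M\times d}$. There are a token $g$ and a distribution $\nu$ such that, for all $\varepsilon\le1/4$,*
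$$\inf_x\mathrm{KL}\big((1-\varepsilon)\delta_g+\varepsilon\nu\,\big\|\,\mathrm{softmax}(W_Ux)\big)\ge\sqrt{\frac2{d+1}}\;\varepsilon\log\frac1\varepsilon-\varepsilon\log(16eM).$$

### 4.2 Lower bounds

Three obstacles make up the lower bound of Theorem 1. The first is that the noise may itself vary too much to be memorized.

**Lemma 3.** *We have $R(M,d,\varepsilon)\ge c\,\varepsilon\tau$ and $R(M,d,\varepsilon)\ge\varepsilon\big(\tau-3\log(1+\tau)-6\big)$.*

The other two already occur for uniform noise. A low rank map cannot raise the logit of each answer by about $L$ while keeping the other logits level.

**Lemma 4.** *If $\varepsilon\le1/2$ and $L\ge33d$, then $D_d(\pi^\varepsilon)\ge c\,\varepsilon L\min\{\tau/d,1\}$.*

Finally, in small dimension most answers have many close competitors. Suppressing them makes the distant tokens far too unlikely.

**Lemma 5.** *There is a universal $\varepsilon_0\in(0,1/2)$ such that $D_d(\pi^\varepsilon)\ge c\,\Phi_d(\kappa\varepsilon)$ whenever $\varepsilon\le\varepsilon_0$ and $\kappa\ge\varepsilon_0^{-2}$.*

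### 4.3 Leading constants

The zero map predicts the uniform distribution. The difference $d_{KL}(\pi,0)-D_d(\pi)$ thus measures how much of the table a rank $d$ map can use.

**Theorem 2.** *For all $2\le d\le M-2$ and $0<\varepsilon\le1$,*
$$\Big|\,d_{KL}(\pi^\varepsilon,0)-D_d(\pi^\varepsilon)-\min\Big\{\log M,\ \frac{d-1}2\log\frac1\varepsilon\Big\}\Big|\le Cd.$$

**Remarks:** Up to $O(d)$, the second term of the minimum is the capacity of $d-1$ Gaussian channels with signal-to-noise ratio $1/\varepsilon$. Here, however, the residual stream is exact and its norm is unconstrained. The limit comes from the label noise alone.

In large dimension, the first obstacle dominates.

**Theorem 3.** *If $d\ge\max\{2,\log M\}$ and $M\ge2(d+1)$, then*
$$\tau-3\log(1+\tau)-6\ \le\ \frac{R(M,d,\varepsilon)}\varepsilon\ \le\ \tau+\log(4\tau+12)+C\,\frac{\tau L}d.$$
*In particular, $R=(1+o(1))\,\varepsilon\log(M/d)$ when $M/d\to\infty$ and $d/\log(M/\varepsilon)\to\infty$.*

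## 5 Conclusion

We have determined the worst-case cost of noise in a look-up table up to universal constants. In small dimension, noise turns an unlimited memory into a capacity of about $\frac{d-1}2\log\frac1\varepsilon$ nats. In large dimension, many small codes on disjoint coordinates reach the optimal rate.

Two questions remain. We do not know the exact coefficient of $\varepsilon\log(1/\varepsilon)$. Also, the tables of Lemma 3 have exponentially many inputs, while the smoothed identity has only $M$, so the dependence on $N$ is open.

## A Proofs for the constructions

In all the appendices, $n=d+1$ and $r=M-n\ge1$. The functions $\psi$ and $\Phi_k$ are increasing, concave, and vanish at $0$. In particular,
$$\Phi_k(Ax)\le A\,\Phi_k(x)\quad\text{for }A\ge1.\tag{1}$$

**Proof: Lemma 1.** Take a maximal $1$-separated subset of the ball of radius $m^{1/h}$ in $\mathbb R^h$. The unit balls around its points cover that ball, so it has at least $m$ points. Keep $v_1,\dots,v_m$, and let $W$ have rows $(v_j,|v_j|^2)$.

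For $\lambda>0$, the vector $x=\lambda(2v_g,-1)$ gives $q(j)=e^{-\lambda|v_j-v_g|^2}/Z$. Squared distances are at most $4m^{2/h}$, so
$$\mathrm{CE}(p,q)\le\log Z+4\lambda y.$$
The number of $j\ne g$ with $|v_j-v_g|^2\le u$ is zero for $u<1$. By comparing volumes, it is at most $(1+2\sqrt u)^h\le(9u)^{h/2}$ for $u\ge1$. The function $(9u)^{h/2}e^{-\lambda u/2}$ is maximal at $u=h/\lambda$, where it is at most $(4h/\lambda)^{h/2}$. Hence
$$Z-1\le\int_1^\infty\lambda e^{-\lambda u}(9u)^{h/2}\,du\le2e^{-\lambda/2}(4h/\lambda)^{h/2}.$$

If $0<y\le1$, take $\lambda=4h+2\log(1/y)$. Then $Z\le1+2y$ and $\mathrm{CE}\le18hy+8y\log(1/y)$. If $y\ge1$, take $\lambda=4h/y$. Then $Z\le3y^{h/2}$ and $\mathrm{CE}\le\frac h2\log y+18h$. If $y=0$, let $\lambda\to\infty$. Both bounds follow in each case. □

**Proof: Lemma 2.** Consider the subspace of $\mathbb R^M$ spanned by the indicators of all blocks and, for each larger block, by the $h+1$ columns from Lemma 1 extended by zero. It contains $\mathbb 1$ and has dimension at most $d+1$. Softmax ignores $\mathbb 1$, so one unembedding with $d$ columns realizes all the corresponding distributions.

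Fix an input, and write $p=\pi_t$ and $g=g(t)$. Let $b_g$ be the block of $g$, and let $\eta=p(b_g\setminus\{g\})$. The chain rule gives
$$\mathrm{KL}(p\|q)=\sum_bp(b)\log\frac{p(b)}{q(b)}+\sum_bp(b)\,\mathrm{KL}\big(p(\cdot|b)\,\|\,q(\cdot|b)\big).$$
The indicators let us choose any positive block masses without changing the conditionals. So the first sum can be made arbitrarily small.

Use Lemma 1 in $b_g$ and the uniform conditional in the other blocks. Singletons and blocks of zero mass contribute nothing. By (1), the block $b_g$ contributes at most
$$C\,p(b_g)\,\Phi_h\big(m^{2/h}\eta/p(b_g)\big)\le C\,\Phi_h(m^{2/h}\eta).$$
Therefore
$$\inf_q\mathrm{KL}(p\|q)\le\log m\sum_{j\ne g}p(j)\,\mathbb 1_{j\text{ is in a larger block}}+C\,\Phi_h(m^{2/h}\eta).$$

Now relabel the tokens by a uniform permutation. A token falls in a larger block with probability $\beta$. Two distinct tokens share a block with probability at most $\beta\frac{m-1}{M-1}\le\beta m/M$, so $\mathbb E\eta\le\beta\varepsilon_tm/M$. Apply Jensen's inequality and average over $t$. Some permutation does at least as well as the mean. □

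## B Proofs of the lower bounds

Fix $W_U$, with rows $w_1,\dots,w_M$. A *prediction* is a distribution $q=\mathrm{softmax}(W_Ux)$. For every prediction, $\log q(j)$ is an affine function of $w_j$.

Let $V\subset\mathbb R^M$ be a subspace of dimension $n$ containing $\mathbb 1$ and the columns of $W_U$, so that $\log q\in V$. Let $P$ be the orthogonal projector onto $V^\perp$, which has trace $r$. Let $T=V^\perp\cap[-1,1]^M$.

Put $\phi(u)=e^u-1-u\ge0$. If $p$ has full support and $\Delta=\log q-\log p$, then
$$\mathrm{KL}(p\|q)=\sum_jp(j)\phi(\Delta_j),\qquad\sum_j\phi(\Delta_j)\ge\langle\xi,\log p\rangle-|\xi|^2\quad\text{for all }\xi\in T.\tag{2}$$
For the inequality, note that $\sup_u(au-\phi(u))=(1+a)\log(1+a)-a\le a^2$ for $a\ge-1$. Take $a=-\xi_j$, sum over $j$, and use $\langle\xi,\log q\rangle=0$.

We also use that a mixture $(1-\varepsilon)\delta_g+\varepsilon\nu$ has entropy at most $\varepsilon\log(eM/\varepsilon)$.

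### B.1 Arbitrary noise

**Proof: Proposition 1.** Choose $g$ with $P_{gg}\ge r/M$, and set $v_j=P_{gj}/P_{gg}$. All sums below are over $j\ne g$. From $P\mathbb 1=0$ and $P^2=P$, we get
$$\sum v_j=-1,\qquad\sum v_j^2=\frac1{P_{gg}}-1\le\frac nr.$$
Since $r\ge M/2$, Cauchy–Schwarz gives $\sum|v_j|\le\sqrt{2n}$. So $\sum(v_j)_+\le1/\alpha$, where $\alpha=\sqrt{2/n}\le1$. There is thus a distribution $\nu$ on $[M]\setminus\{g\}$ with $\nu\ge\alpha v$. The vector $\nu-\alpha v$ is nonnegative and has mass $1+\alpha$.

Let $q$ be a prediction, $\ell=-\log q$ and $u=\ell(g)$. Since $P\ell=0$, we have $\sum v_j\ell(j)=-u$. Also $q(j)\le1-q(g)\le u$ for $j\neq g$. Hence
$$\sum\nu_j\ell(j)\ge(1+\alpha)\log\frac1u-\alpha u.$$
The cross-entropy is then at least $\frac u2+\varepsilon(1+\alpha)\log\frac1u$. Since $\log\frac1u\ge\log\frac1{4\varepsilon}-\frac u{4\varepsilon}$, it is at least $\varepsilon(1+\alpha)\log\frac1{4\varepsilon}$. Subtract the entropy. □

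**Proof: Lemma 3.** We use two tables, neither of which depends on $W_U$.

*First table: $R\ge c\,\varepsilon r/M$.* The input $\sigma$ is uniform in $\{\pm1\}^M$. Let $\pi_\sigma=\mathrm{softmax}(b+\sigma)$, where $b_1=0$ and $b_j=\log\frac\varepsilon{e^2M}$ for $j\ne1$. Token $1$ has probability at least $1-\varepsilon$, and every token has probability at least $\varepsilon/(4e^3M)$. By (2),
$$d_{KL}(\pi,f)\ge\frac\varepsilon{4e^3M}\,\mathbb E\,\Psi(\sigma),\qquad\Psi(u)=\max_{\xi\in T}\big(\langle\xi,b+u\rangle-|\xi|^2\big).$$
Let $U$ be uniform in $[-1,1]^M$. Randomized rounding couples it to $\sigma$ with $\mathbb E[\sigma|U]=U$. As $\Psi$ is convex, $\mathbb E\Psi(\sigma)\ge\mathbb E\Psi(U)$.

Let $\xi(u)$ be the point of $T$ nearest to $u$. This map is odd, $1$-Lipschitz and piecewise affine. It satisfies $\xi(u)=\xi(Pu)$, so
$$\mathbb E|\xi(U)|^2\le\mathbb E|PU|^2=r/3.$$
Almost everywhere, its Jacobian $J$ is the orthogonal projector onto the direction space of the smallest face of $T$ containing $\xi(u)$. That space is
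$$\{v\in V^\perp:\ v_j=0\text{ whenever }|\xi_j(u)|=1\}.$$
Thus $J_{jj}\le P_{jj}$ for all $j$, and $\mathrm{tr}(P-J)\le|\xi(u)|^2$. Integrating by parts, as in Stein-type computations of degrees of freedom [15], gives
$$\mathbb E\langle U,\xi(U)\rangle=\sum_j\mathbb E\Big[\frac{1-U_j^2}2J_{jj}\Big]\ge\frac r3-\frac12\,\mathbb E\,\mathrm{tr}(P-J)\ge\frac r6.$$
Use $\xi(U)/4$ in the definition of $\Psi$. The term in $b$ has mean zero by oddness, so $\mathbb E\Psi(U)\ge\frac r{24}-\frac r{48}=\frac r{48}$.

*Second table.* Let $M'=M-1$, $\theta=\log(eM'/n)\ge1$ and $k=\lceil n\theta^2\rceil$. Note that $\tau\le\theta\le\tau+1$. The input is uniform in $[M']^k$. With $\nu$ its empirical distribution, the target is $(1-\varepsilon)\delta_M+\varepsilon\nu$. By the chain rule, a prediction $q$ has divergence at least $\varepsilon\,\mathrm{KL}(\nu\|q')$, where $q'$ is $q$ conditioned on $[M']$.

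The set $A=\{j\le M':q'(j)>\theta/M'\}$ has at most $M'/\theta$ elements, and it is defined by an affine inequality in $w_j$. Such sets form a class of VC dimension at most $n$. By the Sauer–Shelah lemma, there are at most $(eM'/n)^n=e^{n\theta}$ of them. Each fixed one satisfies $\mathbb Ee^{k\nu(A)}\le e^{2k/\theta}$. Therefore
$$\mathbb E\max_A\nu(A)\le\frac{n\theta}k+\frac2\theta\le\frac3\theta.$$
On the support of $\nu$ outside $A$, we have $\nu/q'\ge M'/(k\theta)$. By the log-sum inequality, the terms in $A$ contribute at least $\nu(A)\log\nu(A)\ge-1/e$. So
$$\mathrm{KL}(\nu\|q')\ge(1-\nu(A))\log\frac{M'}{k\theta}-\frac1e.$$
The logarithm lies between $\theta-1-\log2-3\log\theta$ and $\theta$. Thus $\mathbb E\,\mathrm{KL}(\nu\|q')\ge\theta-3\log\theta-6$, which gives the second claim.

The first claim follows from the second when $\tau$ exceeds a large constant. Otherwise it follows from the first table, since $r/M=1-e^{-\tau}\ge c\tau$. □

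### B.2 Uniform noise

From now on the table is $\pi^\varepsilon$, and $q_g$ is the prediction of an arbitrary map $f$ on input $g$.

**Proof: Lemma 4.** Let $a=d_{KL}(\pi^\varepsilon,f)/\varepsilon$ and $\Delta_{gj}=\log q_g(j)-\log\pi^\varepsilon_g(j)$. All probabilities in the table are at least $\varepsilon/M$, and the diagonal ones are at least $1/2\ge\varepsilon$. So (2) gives
$$\frac1{M^2}\sum_{g,j}\phi(\Delta_{gj})\le a,\qquad\frac1M\sum_g\phi(\Delta_{gg})\le a.\tag{3}$$
We can write $\log\pi_g^\varepsilon(j)=-L+L'\mathbb 1_{j=g}$, where $L'\ge L-\log2\ge32d$.

*Case $\tau<5$.* Row $g$ of $P$ belongs to $T$ and has squared norm $P_{gg}$. By (2), $\sum_j\phi(\Delta_{gj})\ge(L'-1)P_{gg}$. Summing over $g$,
$$a\ge(L'-1)\frac r{M^2}=(L'-1)\frac{e^{-\tau}(1-e^{-\tau})}n\ge c\,\frac{\tau L}d.$$

*Case $\tau\ge5$.* Set $\rho=\frac14\min\{\tau/d,1\}$ and $u=\rho L'/2$, so that $u\ge16\rho d\ge8$. It suffices to show that $a>u/24$. Suppose instead that $a\le u/24$.

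Let $G$ be the set of columns $j$ with $\frac1M\sum_g\phi(\Delta_{gj})\le2a$. By (3), $|G|\ge M/2$. Draw $g$ uniformly from $G$. Then $\mathbb E_g\phi(\Delta_{gg})\le2a$, and $\mathbb E_g\phi(\Delta_{gj})\le4a$ for each $j\in G$.

Let $K=\mathrm{conv}\{w_j:j\in G\}$, and let $z_g$ be an affine function with
$$z_g(w_j)=L+\log q_g(j)=\Delta_{gj}+L'\mathbb 1_{j=g}.$$
Fix $y\in K$. By Carathéodory's theorem, $y=\sum_j\mu_jw_j$ for a distribution $\mu$ supported on at most $n$ elements of $G$. Then
$$z_g(y)=\mu_gL'+\sum_j\mu_j\Delta_{gj}.$$
The first term is nonnegative, and it is nonzero with probability at most $n/|G|\le2e^{-\tau}$. By convexity, $\phi$ of the second term has mean at most $4a$. Markov's inequality gives
$$\mathbb P_g\big(z_g(y)\le-u\big)\le\frac{4a}{\phi(-u)},\qquad\mathbb P_g\big(z_g(y)\ge u\big)\le2e^{-\tau}+\frac{4a}{\phi(u)}.\tag{4}$$

Let $Y$ be independent of $g$ and uniform in $K$, for the volume of its affine hull. Put $Y'=(1-\rho)Y+\rho w_g$. Then
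$$z_g(Y')=(1-\rho)z_g(Y)+\rho\Delta_{gg}+2u.$$
Both $z_g(Y)$ and $\Delta_{gg}$ exceed $-u$ with probability at least $1-6a/\phi(-u)$. This is at least $1/2$, because $\phi(-u)\ge u/2$. So $\mathbb P(z_g(Y')\ge u)\ge1/2$.

Given $g$, the point $Y'$ is uniform on a subset of $K$ of relative volume at least $(1-\rho)^d\ge e^{-2\rho d}$. Together with (4), this yields
$$\tfrac12e^{-2\rho d}\le\mathbb P\big(z_g(Y)\ge u\big)\le2e^{-\tau}+\frac{4a}{\phi(u)}.$$
Since $2\rho d\le\tau/2$ and $\tau\ge5$, we have $2e^{-\tau}\le\frac14e^{-2\rho d}$. Using $2\rho d\le u/8$ and $u\ge8$, we obtain
$$a\ge\frac{e^{-2\rho d}\phi(u)}{16}\ge\frac{e^{7u/8}}{32}>\frac u{24},$$
a contradiction. □

For small dimension we use the following result.

**Theorem (Naszódi, Nazarov and Ryabogin [11]).** *Let $K\subset\mathbb R^k$ be a convex body with center of mass at the origin, and let $0<\delta<1/2$. There is a polytope $K'$ with at most $e^{Ck}\delta^{-(k-1)/2}$ vertices such that $(1-\delta)K\subset K'\subset K$.*

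It shows that most tokens have many competitors.

**Lemma 6.** *Let $h=d-1$. There is a universal $C_0\ge1$ with the following property. Let $G\subset[M]$ be nonempty, $0<\delta<1/2$, $s=(C_0/\delta)^{h/2}$ and $m=\lfloor|G|/(2s)\rfloor$. There are $G'\subset G$ with $|G'|\ge|G|/2$ and a distribution $\mu$ on $G$ such that, for every $g\in G'$ and every prediction $q$,*
$$1-q(g)\ge m\,\exp\Big((1-\delta)\log q(g)+\delta\sum_j\mu_j\log q(j)\Big).$$

**Proof: Lemma 6.** Take a nonempty $F\subset[M]$. Let $K=\mathrm{conv}\{w_j:j\in F\}$, with center of mass $o$. Apply the theorem in the affine hull of $K$, or take $K'=K$ if that hull has dimension at most one. Each vertex of $K'$ is a convex combination of at most $d+1$ points $w_j$ with $j\in F$. For $C_0$ large enough, we obtain $S\subset F$ with $|S|\le s$ and
$$(1-\delta)K+\delta o\subset\mathrm{conv}\{w_j:j\in S\}.$$

The lemma is trivial if $m=0$. Otherwise, start from $F=G$ and remove such a set $m$ times. This gives disjoint sets $S_1,\dots,S_m$, centers $o_1,\dots,o_m$, and a remainder $G'$ of size at least $|G|/2$. Let $\mu$ be a distribution on $G$ with $\sum_j\mu_jw_j=\frac1m\sum_io_i$.

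Let $g\in G'$, and let $z$ be affine with $z(w_j)=\log q(j)$. Each $S_i$ contains a token $j\neq g$ with $z(w_j)\ge(1-\delta)z(w_g)+\delta z(o_i)$. Add the probabilities of these $m$ distinct tokens, and use the convexity of the exponential. □

**Proof: Lemma 5.** Put $h=d-1$, $Q=M^{2/h}\ge\kappa$, $y=\varepsilon Q$ and $C_1=64C_0$. Assume $\varepsilon_0\le1/(6C_1)$. Let $\ell_g=-\log q_g\ge0$. The mean cross-entropy is $X=(1-\varepsilon)A+\varepsilon\Lambda$, where
$$A=\frac1M\sum_g\ell_g(g)\le2X,\qquad\Lambda=\frac1{M^2}\sum_{g,j}\ell_g(j)\le\frac X\varepsilon.$$
We first show that $X\ge c_1\Phi_h(y)$, with $c_1$ independent of $\varepsilon_0$.

Let $G$ be the set of $j$ with $\frac1M\sum_g\ell_g(j)\le2\Lambda$, so that $|G|\ge M/2$. Set $\theta=\max\{y,e\}$ and $\delta=C_1\theta/Q$. The assumptions give $\delta<1/2$. In Lemma 6 we then have $s=M/(8^h\theta^{h/2})$, so $m\ge\theta^{h/2}$.

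Divide the inequality of Lemma 6 by $q_g(g)$. For $g\in G'$, it implies
$$\ell_g(g)\ge\log\Big(1+m\,e^{-\delta\sum_j\mu_j\ell_g(j)}\Big).$$
Since $|G'|\ge M/4$, the mean over $G'$ of $\ell_g(g)$ is at most $4A$, and that of $\sum_j\mu_j\ell_g(j)$ is at most $8\Lambda$. The function $v\mapsto\log(1+me^{-v})$ is convex and decreasing. Hence
$$8X\ge\log\Big(1+\theta^{h/2}e^{-8C_1\theta X/y}\Big).\tag{5}$$

If $y\ge e$, then (5) gives $8(1+C_1)X\ge\frac h2\log y\ge\frac16\Phi_h(y)$.

If $y<e$, set $u=8eC_1X/y$, so that $8X\le\min\{u,uy\}$. From (5) we get $u\ge\frac h2-u$, that is, $u\ge h/4$. We also get $uy\ge\log(1+e^{-u})\ge e^{-u}/2$, so $1/y\le2ue^u\le e^{2u}$. Therefore
$$\Phi_h(y)\le y\big(2h+\log\max(1/y,1)\big)\le10uy=80eC_1X.$$
This proves $X\ge c_1\Phi_h(y)$ in both cases.

It remains to subtract the entropy, which is at most
$$\varepsilon\log\frac{eM}\varepsilon=\varepsilon\Big(1+\big(\tfrac h2+1\big)\log Q+\log\frac1y\Big)\le3\varepsilon h\log Q+\frac{\psi(y)}Q.$$
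By concavity and $Q\ge\varepsilon_0^{-2}$,
$$\log(1+y)\ge\frac\varepsilon{\varepsilon_0}\log(1+\varepsilon_0Q)\ge\frac\varepsilon{2\varepsilon_0}\log Q.$$
So the entropy is at most $6\varepsilon_0\Phi_h(y)$. Taking also $\varepsilon_0\le c_1/12$, we conclude that
$$d_{KL}(\pi^\varepsilon,f)\ge\tfrac{c_1}2\Phi_h(y)\ge\tfrac{c_1}4\Phi_d(\kappa\varepsilon).\qquad\square$$

## C Proofs of the theorems

Let $\Gamma(\varepsilon)=\varepsilon\tau+\psi(\varepsilon\tau/d)$. From $\log(1+\kappa)\le\kappa\le(1+\kappa)\log(1+\kappa)$, we get $2\tau/d\le\kappa\le4(1+\kappa)\tau/d$. Concavity gives $d\log(1+\kappa\varepsilon)\ge\varepsilon d\log(1+\kappa)\ge\varepsilon\tau$. With (1), these facts yield
$$\Gamma(\varepsilon)\le\Phi_d(\kappa\varepsilon)\le4(1+\kappa)\,\Gamma(\varepsilon).\tag{6}$$
Since $\tau\ge r/M\ge1/M$, we have $1+d/(\varepsilon\tau)\le M^2/\varepsilon$, and so
$$\psi(\varepsilon\tau/d)\le2\varepsilon\tau L/d.\tag{7}$$

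**Proof: Theorem 1.** We prove the bound on $D_d(\pi)$ in three cases. The upper bound on $R$ follows by monotonicity.

*Case $M\le4n/3$.* Apply Lemma 2 with $h=1$, with $r$ blocks of size $4$, and with $n-3r$ singletons. Then $\beta=4r/M\le4\tau$, which gives $D_d(\pi)\le C\,\mathbb E_t\Gamma(\varepsilon_t)$. Conclude by (6).

*Case $M>4n/3$ and $\tau\le d-1$.* Let $h=\lceil\tau\rceil$, so that $h+2\le n$ and $h+2\le\tau+3\le C\tau$. Use $B=\lfloor n/(h+2)\rfloor$ blocks of size at most
$$m=\lceil M/B\rceil\le4(h+2)e^\tau.$$
Then $m^{2/h}\le144e^2$ and $m/M\le C\tau/d$. Lemma 2 and (1) give
$$D_d(\pi)\le\mathbb E_t\Big[\varepsilon_t\big(\tau+\log(4\tau+12)\big)+C\,\frac{\varepsilon_t\tau^2}d+C\,\psi\Big(\frac{\varepsilon_t\tau}d\Big)\Big].\tag{8}$$
As $\log(4/3)\le\tau\le d$, this is at most $C\,\mathbb E_t\Gamma(\varepsilon_t)$. Conclude by (6).

*Case $\tau>d-1$.* Here $\kappa\ge1$. Since $d+1\le3^{d-1}$, we have $M^{2/(d-1)}\le9(1+\kappa)\le18\kappa$. Apply Lemma 1 with $m=M$ and $h=d-1$, then (1).

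We turn to the lower bound. By (1) and the monotonicity of $R$ in $\varepsilon$, we may assume $\varepsilon\le\varepsilon_0$. If $\kappa\ge\varepsilon_0^{-2}$, Lemma 5 applies. Otherwise $\kappa$ and $\tau/d$ are bounded by a universal constant, and by (6) it suffices to show $R\ge c\,\Gamma(\varepsilon)$. By (7), $\Gamma(\varepsilon)\le\varepsilon\tau(1+2L/d)$. Use Lemma 3 if $L<33d$, and Lemma 4 if $L\ge33d$. □

**Proof: Corollary 1.** If $d\ge\log M$, then $\tau\le d-1$ and $\kappa\le e^2$. So $R\asymp\Gamma(\varepsilon)$ by (6). Moreover,
$$\log\frac1\varepsilon\le\log\Big(1+\frac d{\varepsilon\tau}\Big)\le\log\frac{M^2}\varepsilon\le2d+\log\frac1\varepsilon.\qquad\square$$

**Proof: Theorem 2.** Let $h=d-1$. Define the *gain* of $f$ as $d_{KL}(\pi^\varepsilon,0)-d_{KL}(\pi^\varepsilon,f)$. It equals $\log M$ minus the mean cross-entropy, so it is at most $\log M$. Lemma 1 with $m=M$ shows that the supremum of the gain is at least $\min\{\log M,\frac h2\log\frac1\varepsilon\}-21h$. It remains to bound every gain by $\frac h2\log\frac1\varepsilon+Ch$.

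Write $z_g(j)=\log(Mq_g(j))$, with positive and negative parts $z_g(j)_\pm\ge0$. Let $b=\frac1{M^2}\sum_{g,j}z_g(j)_-$. Since $z_g(j)_+\le Mq_g(j)$, the gain satisfies
$$\frac{1-\varepsilon}M\sum_gz_g(g)+\frac\varepsilon{M^2}\sum_{g,j}z_g(j)\le\frac1M\sum_gz_g(g)_++1-\varepsilon b.\tag{9}$$

We claim that every $F\subset[M]$ of size $\alpha M>0$ has a subset $F'$ with $|F'|\ge|F|/4$ and
$$\frac1M\sum_{g\in F'}z_g(g)_+\le\frac{|F'|}M\Big(\frac h2\log\frac1\varepsilon+Ch\log\frac e\alpha\Big)+\frac{\alpha\varepsilon b}4.\tag{10}$$

To see this, let $G$ be the set of $j\in F$ with $\frac1M\sum_gz_g(j)_-\le2b/\alpha$. Then $|G|\ge|F|/2$. Apply Lemma 6 with $\delta=\varepsilon\alpha^2/16$, and take $F'=G'$. For $g\in F'$,
$$(1-\delta)\,z_g(g)_+\le\log\frac{8s}\alpha+\delta\sum_j\mu_jz_g(j)_-.$$
Indeed, if $m\ge1$, this follows from Lemma 6 and $m\ge\alpha M/(8s)$. If $m=0$, it follows from $z_g(g)\le\log M\le\log(4s/\alpha)$.

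We have $1/(1-\delta)\le1+2\delta\le2$ and $\delta\log(1/\varepsilon)\le1$. So, after division by $1-\delta$, the first term on the right is at most $\frac h2\log\frac1\varepsilon+Ch\log\frac e\alpha$. The second term, summed over $g$ and divided by $M$, is at most $2\delta\cdot2b/\alpha=\alpha\varepsilon b/4$. This proves (10).

Start from $F=[M]$ and remove $F'$ repeatedly until nothing is left. The successive densities satisfy $\alpha_i\le(3/4)^i$ for $i\ge0$. Hence $\sum_i\alpha_i\le4$ and $\sum_i\alpha_i\log(e/\alpha_i)\le C$. Summing (10) gives
$$\frac1M\sum_gz_g(g)_+\le\frac h2\log\frac1\varepsilon+Ch+\varepsilon b.$$
Substitute this in (9), where the terms $\varepsilon b$ cancel. □

**Proof: Theorem 3.** The lower bound is Lemma 3. The assumptions give $M>4n/3$ and $\tau\le d-1$, so (8) applies. The upper bound follows from (7) and $\tau\le L$. □
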